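\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{A sign problem without negativity: universal quantum computation with a nonnegative Wigner function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When signed particles represent a solution $W_t$ of the Wigner equation, perfect particle annihilation leaves a population proportional to $\|W_t\|_{L^1}$. One may therefore hope to overcome the sign problem, free of the curse of dimensionality, whenever this norm stays moderate. We show that the hope fails even when the norm equals one. Every quantum circuit on $k$ qubits can be run in polynomial time by a Wigner equation with $d=O(k)$ degrees of freedom and a smooth two-body potential, in such a way that the solution is nonnegative at every point and at every time. The answer is a position average of constant size. While the gates are applied, the solution even stays within a factor $1\pm2^{-cd}$ of one fixed probability density, up to a known linear change of variables. Hence computing nonnegative solutions is BQP-hard, and a quantum computer never needs to pass through a Wigner-negative state. We also prove unconditional exponential lower bounds, for the number of particles after perfect resampling and, for the operator-split equation, for the number of evaluations of the potential.
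\end{abstract}

\tableofcontents

\section{Introduction}

Let $z^{(1)},\dots,z^{(N_{tot})}$ be particles in the phase space $\R^{2d}$, carrying signs $\epsilon_i=\pm1$. Stochastic solvers approximate the solution $W_t$ of the Wigner equation by the empirical signed measure
\begin{equation}
\mu=\frac1N\sum_{i=1}^{N_{tot}}\epsilon_i\,\delta_{z^{(i)}},
\end{equation}
where $N$ is a normalizing constant \cite{WBRW}. The potential keeps creating pairs of opposite sign, so $N_{tot}/N$ and the variance grow exponentially in time. This is the numerical sign problem. Particle annihilation (PA) fights it by removing pairs. Perfect PA would bring $N_{tot}/N$ down to $\|W_t\|_{L^1}$, which equals $1$ exactly when $W_t\ge0$.

In low dimension one annihilates within the bins of a mesh. Huang, Shao and Zhang \cite{HSZ} recently proved that this replaces the exponential variance bound by one that is linear in time, with a constant proportional to the number of bins. To escape the mesh, Shao and Xiong introduced the adaptive method SPADE \cite{SPADE} and applied it to Wigner dynamics \cite{XS}. Their aim is an annihilation that does not suffer from the dimension and that keeps only as many particles as the nonclassical features of the solution require. Behind this aim lies the following question.
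\begin{quote}
Can averages of $W_T$ be computed at a cost polynomial in $d$, in $T$ and in $\sup_{t\le T}\|W_t\|_{L^1}$?
\end{quote}
General hardness results for the sign problem, such as \cite{TW}, do not answer it, because they place no restriction on the negativity of the exact solution.

The same question arises in quantum computation, where Wigner negativity is regarded as a necessary resource. The theorems behind this view \cite{ME,VWFE} give a classical simulation when the input, the measurement and the \emph{kernel of every gate} are nonnegative. With negative kernels, the cost of sampling is governed by the product of the $L^1$ norms of the gates \cite{PWB}, which is the cost of signed particles without annihilation. These results leave open whether the \emph{state} must ever become negative. Mari and Eisert \cite{ME} noted that gates of arbitrarily small negativity are universal, but this does not control the state. The nonnegative model of \cite{ZOR} uses a different and much larger phase space. The analogous question for entanglement in mixed states was raised by Jozsa and Linden \cite{JL}.

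We prove that the state need never become negative, and so answer the question above in the negative unless $\mathrm{BQP}=\mathrm{BPP}$. The construction follows the diagram
\[
\boxed{\footnotesize\text{Position density}}
\xrightarrow{\text{loading}}
\boxed{\footnotesize\text{Masked input}}
\xrightarrow{\text{computing}}
\boxed{\footnotesize\text{Masked output}}
\xrightarrow{\text{reading}}
\boxed{\footnotesize\text{Position average}}
\]
Qubits are stored in periodic functions of position and momentum and are encrypted with random keys. Each key consists of many shares. A share is a conserved bit that the dynamics can read, but whose Wigner symbol vanishes outside a small set. The interference fringes of the whole computation then lie under one stationary function of exponentially small mass. Adding that function to the initial datum removes all negativity.

Several ingredients come from earlier work. The closest is bosonic data hiding \cite{SW,Lami}. In particular, Sabapathy and Winter \cite{SW} found well distinguishable mixtures of coherent states that measurements with nonnegative Wigner functions cannot tell apart. That is a static statement, whereas we must hide, process and reveal information by efficient dynamics without losing positivity on the way. We also use the quantum one-time pad \cite{AMTW}, computation on shares in the spirit of \cite{ISW}, qubits in modular observables \cite{GKP}, the sign relation behind the contextuality of such observables \cite{PC}, and algorithmic cooling \cite{SV}. Adding a stationary state recalls the pseudo-pure states of \cite{BCJLPS}. There the signal has exponentially small weight, while here the added state has.

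Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:encoding} reduces the dynamics exactly to a finite algebra, and Section~\ref{sec:masking} builds the computation in that algebra. Section~\ref{sec:squeezing} restores the full kinetic term and proves the lower bounds. Section~\ref{sec:conclusion} concludes.

\section{Notations and definitions}
\label{sec:notation}

A point of phase space is $z=(z_1,\dots,z_d)$, where $z_i=(x_i,p_i)$ belongs to the $i$-th {\bf mode}. We write $\jb z=(1+|z|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants. We choose units in which
\[
\hbar=4/\pi ;
\]
any other value follows by rescaling $x$ and $p$. A {\bf state} is a positive operator of trace one on $L^2(\R^d)$. The {\bf Wigner function} of a trace-class operator with kernel $\rho(x',x'')$ is
\begin{equation}\label{eq:wigner}
W[\rho](x,p)=4^{-d}\int\rho(x+y,x-y)\,e^{-i\pi p\cdot y/2}\D y .
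\end{equation}
The same formula, with the roles of $x$ and $p$ exchanged and the opposite sign in the exponent, holds for the kernel in the momentum representation. Under the Hamiltonian $\eta(t)|\hat p|^2/2+V(t,\hat x)$ the Wigner function obeys
\begin{equation}\label{eq:we}
\partial_tW+\eta(t)\,p\cdot\nabla_xW=\Theta_VW .
\end{equation}
For quadratic $V$ we have $\Theta_VW=\nabla V\cdot\nabla_pW$, so $W$ is carried by the classical flow. For periodic $V=\sum_\xi\hat V_\xi e^{i\xi\cdot x}$ we have
\begin{equation}\label{eq:theta}
\Theta_VW(x,p)=\frac1{i\hbar}\sum_\xi\hat V_\xi\,e^{i\xi\cdot x}\Big[W\big(x,p-\tfrac{\hbar\xi}2\big)-W\big(x,p+\tfrac{\hbar\xi}2\big)\Big].
\end{equation}

Let $[x]$ be the integer nearest to $x\in\R$. A {\bf step function} depends on each of its variables only through $[\,\cdot\,]$ modulo $4$. We need two square waves, of periods $4$ and $2$:
\[
s(x)=(-1)^{\lfloor[x]/2\rfloor},\qquad h(x)=(-1)^{[x]} .
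\]
They satisfy $s(x+2)=-s(x)$ and $h(x+1)=-h(x)$. Fix a smooth $1$-periodic function $\zeta:\R\to[0,1]$ that equals $1$ on $\Z+[-\frac14,\frac14]$ and vanishes near $\Z+\frac12$. Then $\zeta s$ and $\zeta h$ are smooth.

\begin{definition}
An {\bf admissible potential} of scale $\ell\ge1$ is given by a finite sequence of time intervals of two kinds. A {\bf harmonic interval} has length $\pi/4$ or $\pi/2$, and on it $V=\frac12\sum_i\omega_i^2x_i^2$ with $\omega_i\in\{1,2,4\}$. A {\bf pulse interval} has length $1$, and on it
\[
V=\hbar\varphi\,f_1(x_i/\ell)\,f_2(x_j/\ell),\qquad i\ne j,\quad f_1,f_2\in\{1,\zeta s,\zeta h\},
\]
with $\varphi$ in a fixed finite set of angles. The {\bf Wigner equation} is Eq.~\eqref{eq:we} with $\eta\equiv1$. The {\bf split Wigner equation} has $\eta=1$ on harmonic intervals and $\eta=0$ on pulse intervals.
\end{definition}

Thus $V$ is piecewise constant in time, and its spatial derivatives of each order $r\ge2$ are bounded by a constant depending only on $r$. The split equation describes a circuit of Gaussian gates and two-mode phase gates, each executed in continuous time. We write $\Phi_t$ for the linear map of $\R^{2d}$ obtained by composing the classical flows of the harmonic intervals up to time $t$.

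A {\bf circuit} $\mathcal C$ on $k$ qubits is a product of Hadamard, $\pi/8$ and CNOT gates. Its {\bf output} is $\out(\mathcal C)=\langle0^k|\mathcal C^*Z_1\mathcal C|0^k\rangle$. Deciding whether $\out(\mathcal C)\ge2/3$ or $\out(\mathcal C)\le-2/3$ is BQP-hard. By adding idle qubits we always assume that $k$ exceeds a large absolute constant.

\section{Statement of main theorems}
\label{sec:main}

\begin{theorem}[Nonnegative computation under the split equation]\label{thm:split}
There are absolute constants $\lambda,c>0$ and a probability density $g$ on $\R^2$ with the following property. From a circuit $\mathcal C$ on $k$ qubits one can compute, in polynomial time, a dimension $d=O(k)$, a formula for a step function $P\ge0$, an admissible potential of scale $1$ and times $0<T_1\le T_2<T$. The function
\[
W_0(z)=P(x)\prod_{i=1}^dg(z_i)
\]
is the Wigner function of a state, and the solution of the split Wigner equation satisfies:
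\begin{enumerate}
\item[(i)] $W_t(z)\ge0$ for all $z\in\R^{2d}$ and all $t\in[0,T]$;
\item[(ii)] $\big|\int s(x_1)W_T(z)\D z-\lambda\out(\mathcal C)\big|\le\lambda/k$;
\item[(iii)] for a probability density $W_*$ and all $t\in[T_1,T_2]$,
\[
|W_t\circ\Phi_t-W_*|\le2^{-cd}\,W_*\quad\text{on }\R^{2d},
\]
and $\Phi_t$ is the identity at $t=T_1,T_2,T$.
\end{enumerate}
The functions $W_0$ and $W_*$, and the sequences of intervals before $T_1$ and after $T_2$, depend only on $k$. Moreover $\int|z_i|^2W_t\D z\le C$ for all $i$ and $t$.
\end{theorem}

Since the list of intervals is computed in polynomial time, $T$ is polynomial in the size of $\mathcal C$. Running $O(\lambda^{-2})$ independent copies side by side keeps the Wigner function nonnegative and keeps $d=O(k)$. A majority vote over one position measurement then decides the computation with bounded error. So universal quantum computation is possible in a closed system of bounded energy per mode whose state is never Wigner-negative.

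The kinetic energy need not be switched off.

\begin{theorem}[Positive computation under the Wigner equation]\label{thm:full}
From a circuit $\mathcal C$ on $k$ qubits one can compute, in polynomial time, a dimension $d=O(k)$, a formula for the Wigner function $W_0$ of a state, an admissible potential and times $0<T_1\le T_2<T$, such that the solution of the Wigner equation satisfies (i)--(iii), with strict inequality in (i). The functions $W_0$ and $W_*$, and the sequences of intervals before $T_1$ and after $T_2$, depend only on $k$ and on an upper bound for the number of gates.
\end{theorem}

Here the coefficients of the potential are still bounded and $T$ is still polynomial. The energy bound is lost, because the harmonic intervals squeeze the state by an exponentially large factor.

\begin{theorem}[Lower bounds for nonnegative solutions]\label{thm:lower}
Consider the task of computing $\int s(x_1)W_T\D z$ to within the constant $\lambda/10$, with probability at least $2/3$.
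\begin{enumerate}
\item[(a)] Unless $\mathrm{BQP}=\mathrm{BPP}$, no classical algorithm solves it in time polynomial in $d$ and $T$ on the instances of Theorem~\ref{thm:split}, or on those of Theorem~\ref{thm:full}.
\item[(b)] Suppose a method receives $N$ independent samples of the exact density $W_{T_2}$, together with the potential after time $T_2$. If it solves the task on the instances of Theorem~\ref{thm:full}, then $N\ge2^{cd}/3$, whatever its running time.
\item[(c)] In the split equation, allow one pulse interval to carry an unknown smooth periodic potential, whose partial derivatives of order $r$ are bounded by fixed constants $C_r$. Any randomized algorithm that solves the task from point values of this potential and its derivatives needs $2^{\Omega(d)}$ values, even under the promise that $W_t\ge0$ for all $t$.
\end{enumerate}
\end{theorem}

Part (a) covers every annihilation rule that runs in polynomial time. Parts (b) and (c) use no complexity assumption. Part (b) grants the method perfect annihilation and resampling: at time $T_2$ it has no bias and no negative particle, and it still fails.

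Property (iii) also limits what a static error estimate for PA can achieve. Two circuits with opposite outputs give solutions whose difference at time $T_2$ has $L^1$ norm at most $2^{1-cd}$. An annihilation step could exchange one for the other while committing an exponentially small error on every test function of bounded oscillation. In particular, a bound in terms of the Hardy--Krause variation, as sought in \cite{SPADE}, does not by itself control later averages.\footnote{We do not use the estimates of \cite{SPADE}. Their proof treats the Hardy--Krause variation as additive over sub-boxes, which fails in dimension two and higher: $f(x)=x_2$ has variation $1$ on the unit square and also on each of its halves $x_1\le\frac12$ and $x_1\ge\frac12$.}

\section{Encoding and modular observables}
\label{sec:encoding}

\subsection{A carrier state}

We first construct a one-mode state on which step functions of $\hat x$ and $\hat p$ act without any error.

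\begin{lemma}[Carrier state]\label{lem:carrier}
There is a state $\gamma$ on $L^2(\R)$, with Wigner function $g$, such that:
\begin{enumerate}
\item[(a)] in both the position and the momentum representation, the kernel of $\gamma$ is supported on pairs $(x',x'')$ with $x',x''\in\Z+[-\frac18,\frac18]$ and $[x']\equiv[x'']\pmod 8$;
\item[(b)] $g$ gives mass $1/16$ to each value of $([x],[p])$ modulo $4$;
\item[(c)] $g\ge0$, $g\in C^1$ and $g+|\nabla g|\le C\jb z^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct positive operators $\gamma_j$ with almost nonnegative Wigner functions, and let each one cover the negative part of the one before.

\emph{Combs.} Let $r_j=\frac18(1-2^{-j-1})$ and $\Sigma_j=(\Z+[-r_j,r_j])^2$ for $j\ge0$. For $j\ge1$ take a smooth function $\mathsf b_j:\R\to[0,1]$ that equals $1$ on $[-r_{j-1},r_{j-1}]$, is supported in $[-r_j,r_j]$, and has $r$-th derivative at most $C_r2^{jr}$. Let $\mathsf B_j(p)=\sum_qc_qe^{-2\pi iqp}$ be its $1$-periodization, and put
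\[
\phi_j(x)=\sum_{q\in\Z}c_q\,\mathsf b_j(x-8q).
\]
Since $8/\hbar=2\pi$, the momentum wave function of $\phi_j$ is $\mathsf B_j$ times that of $\mathsf b_j$. So $\phi_j$ is supported in $\Z+[-r_j,r_j]$ in both representations. By Eq.~\eqref{eq:wigner}, its Wigner function is
\[
W_{\phi_j}(x,p)=\sum_{q,q'}c_q\overline{c_{q'}}\,e^{-2\pi i(q-q')p}\,W_{\mathsf b_j}(x-4(q+q'),p).
\]
Poisson summation and the small support of $\mathsf b_j$ give $\sum_{y\in\Z}W_{\mathsf b_j}(x,p-y)=\mathsf b_j(x)^2$. Therefore
\begin{equation}\label{eq:zak}
\sum_{y\in\Z^2}W_{\phi_j}(z-y)=\mathsf B_j(x)^2\,\mathsf B_j(p)^2 .
\end{equation}
Each Schwartz seminorm of $\phi_j$ is $2^{O(j)}$. Hence for an absolute constant $K>0$,
\begin{equation}\label{eq:schwartz}
|W_{\phi_j}|+|\nabla W_{\phi_j}|\le2^{Kj}\jb z^{-20}.
\end{equation}

\emph{Averaging.} With $\sinc t=\sin t/t$, let $w$ be the probability density on $\R$ proportional to $\sinc^8(t/8)+\sinc^8(t/8+\pi/2)$. Its Fourier transform is supported in $[-1,1]$, and $w\asymp\jb t^{-8}$, $|w'|\le C\jb t^{-8}$. Put
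\[
L_j=2^{(K+2)j},\qquad w_j(z)=L_j^{-2}w(x/L_j)\,w(p/L_j),\qquad
\gamma_j=\sum_{y\in\Z^2}w_j(y)\,|\mathsf T_y\phi_j\rangle\langle\mathsf T_y\phi_j|,
\]
where $\mathsf T_y$ is the phase-space translation by $y$. The Wigner function of $\gamma_j$ is $g_j=\sum_yw_j(y)W_{\phi_j}(\cdot-y)$.

The position kernel of $\gamma_j$ is supported in $\Sigma_j$ and contains the factor
\[
\sum_{y\in\Z}w(y/L_j)\,e^{i\pi y(x'-x'')/4}.
\]
By Poisson summation this factor vanishes unless $x'-x''$ lies within $4/(\pi L_j)<\frac12$ of $8\Z$. This forces $[x']\equiv[x'']\pmod8$. The momentum kernel is treated in the same way, so $\gamma_j$ satisfies (a). Taking midpoints in Eq.~\eqref{eq:wigner} shows that $g_j$ is supported in $\Sigma_j$. Poisson summation also shows that $w_j$ has sum $1/16$ over each coset of $4\Z^2$ in $\Z^2$. So $g_j$ gives equal mass to the sixteen classes in (b).

\emph{Covering.} The bounds on $w$ give $|w_j(y)-w_j(z)|\le CL_j^{-1}\jb{z-y}^{17}w_j(z)$. Together with Eqs.~\eqref{eq:zak} and \eqref{eq:schwartz}, this yields
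\[
\big|g_j-w_j\,\mathsf B_j(x)^2\mathsf B_j(p)^2\big|\le C'4^{-j}w_j,
\qquad\text{hence}\qquad
g_j\ge w_j\big(\one_{\Sigma_{j-1}}-C'4^{-j}\one_{\Sigma_j}\big),
\]
with $C'$ absolute. Also $w_{j+1}\ge c'w_j$ with $c'>0$ absolute. Set $t_1=1$ and $t_{j+1}=(C'/c')4^{-j}t_j$. These numbers decay faster than any exponential. Since $|g_j|+|\nabla g_j|\le2^{O(j)}\jb z^{-8}$, the series $\sum_jt_j\gamma_j$ converges in trace norm, and its Wigner function has the regularity and decay stated in (c). Finally
\[
\sum_{j\ge1}t_jg_j\ \ge\ t_1w_1\one_{\Sigma_0}+\sum_{j\ge1}\big(t_{j+1}w_{j+1}-C'4^{-j}t_jw_j\big)\one_{\Sigma_j}\ \ge\ 0 .
\]
Let $\gamma$ be the series divided by its trace.
\end{proof}

\subsection{Reduction to a finite algebra}

The Fourier series of $s(p)$ contains only the modes $e^{i\pi jp/2}$ with $j$ odd, and $e^{i\pi j\hat p/2}$ sends $\phi(x)$ to $\phi(x+2j)$. Hence $s(\hat p)$ anticommutes with $s(\hat x)$ and commutes with $h(\hat x)$. We use each mode in one of two ways.
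\begin{itemize}
\item A {\bf qubit mode} has the generators $Z=s(\hat x)$ and $X=s(\hat p)$. With $Y=-iZX$ they obey the Pauli relations.
\item A {\bf key mode} has the commuting generators $A=h(\hat x)$ and $B=s(\hat p)$. We write $A=(-1)^\alpha$ and $B=(-1)^\beta$, and call $\alpha,\beta$ its {\bf classical bits}. For a phase-space point we write $h(x)=(-1)^a$ and $s(p)=(-1)^b$.
\end{itemize}

\begin{lemma}[Symbols]\label{lem:symbols}
The generators commute with $\gamma$. For each operator $O$ below, $W[O\gamma]=\sym[O]\,g$, where
\[
\begin{array}{c|ccccc}
O&1&Z&X\text{ or }B&Y&A\\\hline
\sym[O]&1&s(x)&s(p)&s(x+1)s(p+1)&h(x)
\end{array}
\qquad\text{and}\qquad\sym[AB]=-h(x)s(p).
\]
\end{lemma}

\begin{proof}
Let $f$ be a step function. On the support of the kernel of $\gamma$, the midpoint $x=(x'+x'')/2$ satisfies $[x]\equiv[x']\equiv[x'']\pmod4$. So $f(\hat x)$ commutes with $\gamma$, and $W[f(\hat x)\gamma]=f(x)g$ by Eq.~\eqref{eq:wigner}. The same holds for $f(\hat p)$.

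For the products, write $s=s_++s_-$ with the step functions $s_\pm(p)=\frac12(s(p)\mp is(p+1))$. The function $s_\pm$ contains only the modes with $j\equiv\pm1\pmod4$. By Fej\'er summation, the kernel of $s_\pm(\hat p)\gamma$ is therefore supported on pairs within $\frac18$ of integers with $[x'']\equiv[x']\pm2\pmod8$. There $[x']\equiv[x]\mp1\pmod4$. Hence
\[
W[f(\hat x)s(\hat p)\gamma]=\big(f(x-1)s_+(p)+f(x+1)s_-(p)\big)\,g .
\]
For $f=h$ the bracket is $-h(x)s(p)$. For $f=s$ it is $i\,s(x+1)s(p+1)$.
\end{proof}

The minus sign in $\sym[AB]$ is what will hide the keys. For a key mode, Lemma~\ref{lem:symbols} says that
\begin{equation}\label{eq:twist}
\sym\big[f(\alpha)(-1)^{t\beta}\big]=f(a+t)(-1)^{tb},\qquad t\in\F_2 .
\end{equation}
Equivalently, $\sym[f](a,b)=\frac12\sum_{\alpha,\beta}(-1)^{(a+\alpha)(b+\beta)}f(\alpha,\beta)$. In particular, on one key mode $\sym$ increases the supremum norm by a factor of at most $2$.

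Now take $d$ modes, of which $n$ are qubit modes. The generators generate a finite-dimensional algebra $\mathcal A$. Its elements are functions of the classical bits with values in the $2^n\times2^n$ matrices. Extend $\sym$ to $\mathcal A$ by tensor products and linearity. A function of the $\alpha$ bits alone is its own symbol, and we use the same letter for both. Let $\tau$ be the normalized matrix trace, averaged over all values of the classical bits.

A {\bf pulse} is the path $e^{-it\varphi G}$, $0\le t\le1$, where $G$ is a generator or a product of two generators on distinct modes. Pulses act on $\mathcal A$ by conjugation. Scalar functions of the classical bits are central. They are therefore conserved, and phases that depend only on these bits can be ignored.

\begin{proposition}[Exact reduction]\label{prop:reduction}
Let $O_0\in\mathcal A$ be positive with $\tau(O_0)=1$, and let it evolve under a sequence of $J$ pulses with admissible angles. Then $\sym[O_0]\,g^{\otimes d}$ is the Wigner function of a state. There is an admissible potential of scale $1$, with $5J$ intervals, for which the solution of the split equation is
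\begin{equation}\label{eq:exact}
W_t\circ\Phi_t=\sym[O_t]\,g^{\otimes d}.
\end{equation}
Here $O_t$ follows the pulses on pulse intervals and is constant on harmonic intervals. The map $\Phi_t$ is the identity after every fifth interval, and at those times $\int s(x_j)W_t=\tau(Z_jO_t)$ for each qubit mode $j$. Moreover $\int|z_i|^2W_t\le C$ for all $i,t$.
\end{proposition}

\begin{proof}
Let $\Gamma=\gamma^{\otimes d}$. It commutes with $\mathcal A$. By Lemma~\ref{lem:carrier}(b) and Lemma~\ref{lem:symbols}, $\tr(O\Gamma)=\tau(O)$ for $O\in\mathcal A$. So $O_0\Gamma$ is a state, with the stated Wigner function.

Let $\tilde G$ be obtained from $G$ by replacing $s,h$ with $\zeta s,\zeta h$. Lemma~\ref{lem:carrier}(a) gives $\tilde G\Gamma=G\Gamma=\Gamma\tilde G$. Hence $[\tilde G,O\Gamma]=[G,O]\Gamma$ for all $O\in\mathcal A$. So the Hamiltonian $\hbar\varphi\tilde G$ executes the pulse exactly.

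It remains to turn $\tilde G$ into a function of positions. On a harmonic interval of length $\pi/2$, the frequency $1$ sends $(x_i,p_i)$ to $(p_i,-x_i)$, and the frequency $4$ gives the identity. Use one such interval to rotate the modes on which $G$ depends on momentum. Then apply the pulse interval, and use three more harmonic intervals to rotate back. This proves Eq.~\eqref{eq:exact}.

The marginal of the right side of Eq.~\eqref{eq:exact} on one mode is at most $4g$, since it has four terms with coefficients of modulus at most one. The map $\Phi_t$ acts on each mode separately and is uniformly bounded. This gives the moment bound.
\end{proof}

\section{Masking and nonnegativity}
\label{sec:masking}

Since $g\ge0$, it now suffices to compute in $\mathcal A$ while keeping the symbol nonnegative.

\subsection{Setting of shares and keys}

Let $m$ be a large even constant, to be fixed in Proposition~\ref{prop:masked}, and let $M=2^m$. A {\bf share} is a group of $m$ key modes, with bits $\alpha,\beta\in\F_2^m$. Its {\bf value} is the bit
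\[
\kappa=\alpha\cdot\beta+Q(\alpha),\qquad Q(\alpha)=\sum_{i=1}^{m/2}\alpha^{(2i-1)}\alpha^{(2i)}.
\]
Note that $\kappa=0$ when $\alpha=0$.

\begin{lemma}[Symbol of a share]\label{lem:share}
$\big|\sym[(-1)^\kappa]\big|=\sqrt M\,\one_{a=0}$.
\end{lemma}

\begin{proof}
Write $(-1)^\kappa=\sum_{t\in\F_2^m}(-1)^{Q(t)}\one_{\alpha=t}(-1)^{t\cdot\beta}$. By Eq.~\eqref{eq:twist} its symbol is
\[
\one_{a=0}\sum_t(-1)^{Q(t)+t\cdot b}.
\]
The sum factors over the $m/2$ pairs of coordinates, and each factor is $\pm2$.
\end{proof}

By Justesen's theorem \cite{Jus} there are binary linear codes of constant rate and constant relative distance that can be constructed in polynomial time. Passing to a subcode and repeating coordinates gives, for every $n$, a linear map
\begin{equation}\label{eq:code}
\mathsf c:\F_2^n\to\F_2^R,\qquad n\le R\le C_0n,\qquad\mathsf c(u)\text{ has weight at least }n\text{ for all }u\neq0,
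\end{equation}
with $C_0$ absolute. Our system has $n$ qubit modes and three keys of $R$ shares each: the {\bf flip key}, the {\bf phase key} and the {\bf port key}. Thus $d=n+3Rm=O(n)$. We write $\alpha_l,a_l,\kappa_l$ for the data of share $l$, and number the port shares $1,\dots,R$. For a set $I$ of shares put $\chi_I=\prod_{l\in I}(-1)^{\kappa_l}$.

Let $\kappa^{\rm f},\kappa^{\rm ph}\in\F_2^R$ list the values of the flip key and the phase key. The encryption is the one-time pad
\[
E=\prod_{j=1}^nX_j^{\mathsf c(e_j)\cdot\kappa^{\rm f}}Z_j^{\mathsf c(e_j)\cdot\kappa^{\rm ph}} .
\]
For $u,v\in\F_2^n$ it satisfies
\begin{equation}\label{eq:pad}
E\,Z^uX^vE^*=(-1)^{\mathsf c(u)\cdot\kappa^{\rm f}+\mathsf c(v)\cdot\kappa^{\rm ph}}\,Z^uX^v .
\end{equation}
The port key serves to move qubits into and out of the pad. We give it the nonuniform weight
\begin{equation}\label{eq:sigma}
\sigma=\sum_{i=0}^R\sigma_i,\qquad\sigma_i=\prod_{l=1}^i\big(2\sqrt M\,\one_{\alpha_l=0}\big).
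\end{equation}
Since $\sigma_0=1$, we have $\tau(\sigma)\ge1$.

A {\bf step} is a sequence of boundedly many pulses whose key modes belong to at most two shares. At any moment within a step, the accumulated unitary depends only on the classical bits of those shares.

\begin{lemma}[Available steps]\label{lem:steps}
Up to a central phase, the following unitaries can be executed as steps.
\begin{enumerate}
\item[(a)] $e^{i\theta G}$, where $G\in\{X_j,Z_j,Z_jZ_{j'}\}$ and $\theta$ is a real function of the bits of two shares.
\item[(b)] $X_j^{\kappa_l}$, using only qubit $j$ and share $l$, in such a way that at every moment the accumulated unitary $U$ makes $UZ_jU^*$ constant on the set $\{\alpha_l=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A classical bit $t$ equals $(1-A)/2$ or $(1-B)/2$. So $e^{i\varphi tX_j}$ and $e^{i\varphi tZ_j}$ are products of two pulses. Up to phases, this gives $X_j^t$ and $Z_j^t$. It also gives $S^{\pm t}$ and $H^t$, where $S=e^{-i\pi Z_j/4}$ and $H\propto Se^{-i\pi X_j/4}S$ is the Hadamard gate.

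(a) Expand $\theta$ in Walsh characters. The unitary becomes a product of boundedly many factors $\exp(i\varphi(-1)^{t_1+\dots+t_r}G)$. Such a factor is the pulse $e^{i\varphi G}$ conjugated by $G'^{\,t_1}\cdots G'^{\,t_r}$, where $G'$ is a qubit generator that anticommutes with $G$.

(b) The value $\kappa_l$ is a sum of monomials $tt'$ in which $t$ is an $\alpha$ bit. For each monomial use
\[
X_j^{tt'}\ \propto\ H^t\,S^{t'}\,X_j^t\,S^{-t'}\,X_j^t\,H^t .
\]
This is clear for $t=0$. For $t=1$ it follows from $X_jS^{-1}X_j=S$ and $S^2\propto Z_j$. On $\{\alpha_l=0\}$, every completed factor $H^t$ or $X_j^t$ is scalar, and the pulses of $S^{\pm t'}$ commute with $Z_j$. So on this set $U=U'U''$, where $U''$ commutes with $Z_j$ and $U'$ is either the identity or an unfinished factor $H^t$ or $X_j^t$. In either case $U'$ involves no $\beta$ bit.
\end{proof}

Up to relabelling we shall use only finitely many different steps, so only finitely many angles occur.

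\subsection{Pointwise bounds for symbols}

\begin{definition}
An element of $\mathcal A$ is a {\bf masked term} if it equals $\chi_ID$, where $|I|\ge n$, the operator norm of $D$ is at most $1$, and $D$ depends on the classical bits only through the values $\kappa_l$ with $l\notin I$.
\end{definition}

The next bound holds for all masked terms and all steps at once. This is why a single stationary function can cover a whole computation.

\begin{proposition}[A stationary cover]\label{prop:masked}
If the constant $m$ is large enough and $n\ge16$, there is an explicit function $F\ge0$ of the $\alpha$ bits with $\tau(F)\le2^{-n}$ and the following property. Let $\Delta$ be a sum of at most $4^n$ masked terms. Let $U\in\mathcal A$ be a unitary that depends on the classical bits of at most two shares. Then
\[
\big|\sym[\sigma\,U\Delta U^*]\big|\le2^{-n}F .
\]
\end{proposition}

\begin{proof}
Let $\nu$ be the number of shares with $a_l=0$. Choose two shares that include those on which $U$ depends, and call them active.

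In each masked term expand $D$ in the Walsh characters of the variables $\kappa_l$, $l\notin I$. This gives at most $2^{3R}$ terms $\chi_{I'}D'$ with $I'\supseteq I$, where $D'$ is a constant matrix of norm at most one. Expand $UD'U^*$ in the $4^n$ Pauli strings. The coefficients are functions of the active shares, of modulus at most one. Finally expand $\sigma$ by Eq.~\eqref{eq:sigma}. Altogether $\sigma U\Delta U^*$ is a sum of at most $16^n2^{3R}(R+1)$ tensor products. We bound the symbol of each factor of such a product.
\begin{itemize}
\item The symbol of the Pauli string has modulus $1$.
\item The factor on the active shares is a function bounded by $(2\sqrt M)^2$. They contain $2m$ key modes, so its symbol is at most $4M^3$.
\item The factor on any other share is $1$, $(-1)^{\kappa_l}$ or $2\sqrt M\one_{\alpha_l=0}$; here we use that $\kappa_l=0$ when $\alpha_l=0$. In the last two cases its symbol is at most $2\sqrt M\one_{a_l=0}$ in modulus, by Lemma~\ref{lem:share}. These cases occur for at least $n-2$ shares.
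\end{itemize}
So the symbol of each product is at most $4M^3(2\sqrt M)^\nu\one_{\nu\ge n-2}$. Since $R\le C_0n$, the claimed inequality holds for
\begin{equation}\label{eq:floor}
F=C_1^n\,M^3\,(2\sqrt M)^\nu\,\one_{\nu\ge n-2},
\end{equation}
with an integer $C_1$ that does not depend on $M$.

Under the uniform distribution, $\nu=i$ has probability at most $\binom{3R}iM^{-i}$. For $M\ge4$ and $n\ge16$ this gives
\[
\tau(F)\le C_1^nM^3\,2^{3R}\,(2/\sqrt M)^{n-2}\le\big(2C_18^{C_0}M^{-1/4}\big)^n .
\]
Fix $m$ so that $M^{1/4}\ge4C_18^{C_0}$.
\end{proof}

While a qubit enters or leaves the pad, some terms carry too few shares to be masked. The weight $\sigma$ is designed to dominate them, with a constant that does not depend on $R$.

\begin{proposition}[A bound at the port]\label{prop:port}
Let $1\le l\le R$, and let $U$ be the accumulated unitary at any moment of the step $X_j^{\kappa_l}$ of Lemma~\ref{lem:steps}(b). Then
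\[
\big|\sym[\sigma\,\chi_{\{1,\dots,l-1\}}\,UZ_jU^*]\big|\le6M\sigma .
\]
\end{proposition}

\begin{proof}
Write $\chi=\chi_{\{1,\dots,l-1\}}$. The operator $UZ_jU^*$ is a combination of $X_j,Y_j,Z_j$. Each coefficient $f$ is a function of share $l$, has modulus at most one, and is constant on $\{\alpha_l=0\}$. It suffices to show that $|\sym[\sigma\chi f]|\le2M\sigma$.

If $i\ge l$, then $\chi=1$ and $f$ is constant on the support of $\sigma_i$. So $|\sym[\sigma_i\chi f]|\le\sigma_i$. If $i<l$, then Lemma~\ref{lem:share} and the bound $|\sym[f]|\le M$ give
\[
|\sym[\sigma_i\chi f]|\le(2\sqrt M)^i(\sqrt M)^{l-1-i}M\,\one_{a_1=\dots=a_{l-1}=0}=2^{i-l+1}M\sigma_{l-1}.
\]
Summing over $i$ gives at most $2M\sigma_{l-1}+\sum_{i\ge l}\sigma_i\le2M\sigma$.
\end{proof}

\subsection{Loading, computing and reading}

Because of the factor $6M$, only weakly polarized qubits can pass through the port. We therefore set
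\[
\lambda=\frac1{12M},\qquad\rho_{\rm in}=\prod_{j=1}^n(1+\lambda Z_j),
\]
and cool the qubits once they are encrypted. Density matrices of the qubits are normalized by $\tau(\rho)=1$. The next lemma is a crude form of the Schulman--Vazirani procedure \cite{SV}.

\begin{lemma}[Cooling]\label{lem:cool}
From $\mathcal C$ one can compute in polynomial time a circuit $\mathcal C'$ on $n$ qubits, with $k\le n=O(k)$, made of gates $e^{-i\pi G/8}$ with $G\in\{X_j,Z_j,Z_jZ_{j'}\}$. The number $r=\tau(Z_1\,\mathcal C'\rho_{\rm in}\mathcal C'^*)$ satisfies
\[
|r|\le\lambda,\qquad|r-\lambda\out(\mathcal C)|\le2\lambda k^{-2}.
\]
\end{lemma}

\begin{proof}
Up to phases, the Hadamard, $\pi/8$ and CNOT gates are exact products of the listed gates. Hence so are the NOT and Toffoli gates.

The state $\rho_{\rm in}$ describes independent bits, each equal to $1$ with probability $(1-\lambda)/2$. Take a block of $q=\lceil24\lambda^{-2}\ln k\rceil$ bits. By Hoeffding's inequality, the strings with at most $(\frac12-\frac\lambda4)q$ ones have total probability at least $1-k^{-3}$, and there are at most $2^qk^{-3}$ of them. So some permutation of $\{0,1\}^q$ maps them to strings that begin with $\lfloor3\log_2k\rfloor$ zeros.

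Any permutation is a product of $2^{O(q)}=k^{O(1)}$ transpositions of neighbouring strings. Such a transposition is a multiply controlled NOT. It takes $O(q)$ NOT and Toffoli gates, using one extra bit whose arbitrary value is restored \cite[Section 7]{BBC}. With $O(k/\log k)$ blocks we thus obtain $k$ bits that are all zero with probability at least $1-k^{-2}$.

Apply $\mathcal C$ to these $k$ qubits. Keep qubit $1$ of the whole system out of all these operations, and finish with a CNOT from the output qubit of $\mathcal C$ to qubit $1$. Then $r$ is $\lambda$ times the mean of $Z$ on the output qubit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Take $\mathcal C'$ and $n$ from Lemma~\ref{lem:cool}. Since $\sigma$ and $F$ are central, any sequence of pulses gives an evolution
\[
O_t=\frac{\sigma\varrho_t+F}{\tau(\sigma+F)},\qquad\varrho_0=\rho_{\rm in},
\]
in which only $\varrho_t$ moves. The element $O_0$ is positive with $\tau(O_0)=1$. Its symbol is the step function of positions
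\[
P(x)=\frac{\sigma\prod_{j\le n}(1+\lambda s(x_j))+F}{\tau(\sigma+F)}.
\]
We describe the steps and show that $\sym[\sigma\varrho_t]\ge-2^{-n}F$ at every moment. By Proposition~\ref{prop:reduction}, this proves (i). In each stage we expand $\varrho$ in at most $4^n$ terms and check which of them are masked between steps. Proposition~\ref{prop:masked} then bounds their total contribution by $2^{-n}F$ throughout the next step.

Define the {\bf transfer} of qubit $j$ to consist of three parts:
\begin{enumerate}
\item[(T1)] apply $X_j^{\kappa_l}$ for the port shares $l=1,\dots,R$ in this order, as in Lemma~\ref{lem:steps}(b);
\item[(T2)] apply $X_j^{\kappa_l}$ for the shares of the flip key in the support of $\mathsf c(e_j)$;
\item[(T3)] run the pulses of (T1) backwards.
\end{enumerate}
Its net effect is $X_j^{\mathsf c(e_j)\cdot\kappa^{\rm f}}$.

\emph{Loading.} Transfer the qubits $j=1,\dots,n$ in turn. Consider the transfer of qubit $j$. Between steps, each term $\lambda^{|u|}Z^u$ of $\rho_{\rm in}$ has been multiplied by some character $\chi_I$. Let $u'$ be obtained from $u$ by setting the coordinates $j,\dots,n$ to zero, and let $\Pi_j=\prod_{i>j}(1+\lambda Z_i)$. By Eq.~\eqref{eq:code}:
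\begin{itemize}
\item The terms with $u_j=0$ and $u'=0$ add up to $\Pi_j$, which the transfer does not affect.
\item The terms with $u_j=0$ and $u'\neq0$ are masked by the codeword $\mathsf c(u')$ in the flip key.
\item The terms with $u_j=1$ are masked by the whole port key during (T2), and by $\mathsf c(u'+e_j)$ during (T3). During (T1) they are masked by $\mathsf c(u')$ unless $u'=0$.
\end{itemize}
Before the $l$-th step of (T1), the remaining terms add up to $\lambda\chi_{\{1,\dots,l-1\}}Z_j\Pi_j$. Since $\sym[\Pi_j]>0$, Propositions~\ref{prop:masked} and \ref{prop:port} give, at every moment,
\[
\sym[\sigma\varrho_t]\ge(1-6M\lambda)\,\sigma\sym[\Pi_j]-2^{-n}F\ge-2^{-n}F .
\]
The phase key acts trivially on the diagonal matrix $\rho_{\rm in}$. So at the end of loading, which is time $T_1$, we have $\varrho=E\rho_{\rm in}E^*$.

\emph{Computing.} Suppose that $\varrho=E\rho E^*$ for a density matrix
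\[
\rho=1+\sum_{(u,v)\ne0}r_{uv}Z^uX^v,\qquad|r_{uv}|\le1 .
\]
By Eqs.~\eqref{eq:code} and \eqref{eq:pad}, every term of $\varrho$ except the identity is masked. Let $e^{-i\pi G/8}$ be the next gate of $\mathcal C'$. We have $EGE^*=(-1)^tG$, where $t\in\{0,1\}$ is the parity of the values in a set $I$ of shares. As integers,
\[
t\equiv\sum_{l\in I}\kappa_l-2\sum_{\{l,l'\}\subset I}\kappa_l\kappa_{l'}\pmod4,
\]
where the second sum is over unordered pairs. Therefore, up to a central sign,
\begin{equation}\label{eq:gate}
Ee^{-i\pi G/8}E^*=e^{-i\pi G/8}e^{i\pi tG/4}=e^{-i\pi G/8}\prod_{l\in I}e^{i\pi\kappa_lG/4}\prod_{\{l,l'\}\subset I}e^{-i\pi\kappa_l\kappa_{l'}G/2}.
\end{equation}
Execute the $O(R^2)$ factors as steps, by Lemma~\ref{lem:steps}(a).

Suppose $G$ is $Z_j$ or $Z_jZ_{j'}$. Then $I$ lies in the flip key, so every partial product in Eq.~\eqref{eq:gate} is diagonal and depends only on $\kappa^{\rm f}$. It commutes with the terms with $v=0$, which therefore stay as they were. A term with $v\ne0$ remains $(-1)^{\mathsf c(v)\cdot\kappa^{\rm ph}}$ times a function of $\kappa^{\rm f}$ of norm at most one, so it stays masked. If $G=X_j$, the same argument applies with $u,v$ and the two keys exchanged. Thus throughout this stage
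\begin{equation}\label{eq:still}
\big|\sym[\sigma\varrho_t]-\sigma\big|\le2^{-n}F .
\end{equation}
This gives the required lower bound. It also gives (iii), with $W_*=(\sigma+F)g^{\otimes d}/\tau(\sigma+F)$, because $n\ge cd$. At the end of the stage, which is time $T_2$, we have $\rho=\mathcal C'\rho_{\rm in}\mathcal C'^*$.

\emph{Reading.} Transfer qubit $1$ once more, and follow the terms $r_{uv}Z^uX^v$ with $(u,v)\ne0$.
\begin{itemize}
\item The terms with $v\ne0$ stay masked by the phase key.
\item The terms with $v=0$ and $u_1=0$ do not change, so they stay masked.
\item The terms with $v=0$ and $u_1=1$ are masked by $\mathsf c(u)$ during (T1), and by the port key during (T2). During (T3) they are masked by $\mathsf c(u+e_1)$ unless $u=e_1$.
\end{itemize}
The exceptional term has coefficient $r$, with $|r|\le\lambda$. During (T3) it passes backwards through $r$ times the operators $\chi_{\{1,\dots,l-1\}}UZ_1U^*$ of Proposition~\ref{prop:port}. Hence $\sym[\sigma\varrho_t]\ge(1-6M\lambda)\sigma-2^{-n}F$. This completes the proof of (i).

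At the final time $T$, the coefficient of $Z_1$ in $\varrho_T$ is the constant $r$. So
\begin{equation}\label{eq:output}
\int s(x_1)W_T\D z=\frac{r\,\tau(\sigma)}{\tau(\sigma)+\tau(F)}=\lambda\out(\mathcal C)+O\big(\lambda k^{-2}\big),
\end{equation}
which gives (ii). The number of pulses is $O(nR+|\mathcal C'|R^2)$. Only the computing stage depends on the gates of $\mathcal C$. The moment bound is part of Proposition~\ref{prop:reduction}.
\end{proof}

\section{Squeezing and lower bounds}
\label{sec:squeezing}

\subsection{Positivity under the full kinetic term}

Harmonic intervals can stretch the positions exponentially fast. During a pulse of large scale the kinetic term is then exponentially weak. We cover the error that it causes by a small admixture of hot thermal states.

For $L\ge2$ put
\[
\psi(z)=\frac2\pi\int_0^1\theta^2e^{-\theta|z|^2}\D\theta\quad(z\in\R^2),\qquad
\Psi=\prod_{i=1}^dL^{-2}\psi(z_i/L),\qquad
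\|f\|_*=\sup_{\R^{2d}}\frac{|f|}\Psi .
\]
The function $\Psi$ is a probability density, invariant under rotation of each mode. Since $\theta/L^2\le1/\hbar$, it is a mixture of Wigner functions of thermal states.

\begin{lemma}[Weighted bounds]\label{lem:weights}
Let $V$ be the potential of a pulse interval of scale $1$. Let $W^0=\sym[O]g^{\otimes d}$, where $O\in\mathcal A$ is positive with $\tau(O)=1$. Then
\[
\|\Theta_Vf\|_*\le C\|f\|_*,\qquad\|\Theta_V\Psi\|_*\le\frac CL,\qquad\|p\cdot\nabla_x\Psi\|_*\le Cd,\qquad\|p\cdot\nabla_xW^0\|_*\le(CL^2)^d .
\]
The last bound remains true after any rotations of the modes of $W^0$.
\end{lemma}

\begin{proof}
We have $\psi\asymp\jb z^{-6}$ and $|\nabla\psi|\le C\jb z^{-7}$. This gives the third bound. For a shift $y$ that involves only two modes, it also gives
\[
|\Psi(z+y)-\Psi(z)|\le CL^{-1}\jb y^{14}\Psi(z).
\]
The coefficients $\hat V_\xi$ decay faster than any power, so the first two bounds follow from Eq.~\eqref{eq:theta}.

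The symbol of $O$ is a sum of $4^d$ terms of modulus at most one, and it is locally constant near the support of $g^{\otimes d}$. By Lemma~\ref{lem:carrier}(c),
\[
g(z)+|z||\nabla g(z)|\le C\jb z^{-7}\le CL^2\cdot L^{-2}\psi(z/L).
\]
Multiplying over the modes gives the last bound, in a form that is invariant under rotations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Take the pulses constructed for Theorem~\ref{thm:split}, and let $J\ge n$ be an upper bound for their number. Write $W^0_t=\sym[O_t]g^{\otimes d}$, and write $W^0_*$ for the density in Theorem~\ref{thm:split}(iii).

A harmonic interval of frequency $2$ and length $\pi/4$, followed by one of frequency $1$ and length $\pi/2$, sends $(x,p)$ to $(-2x,-p/2)$. The opposite order gives the inverse map. So if $\ell$ is a power of $4$, then $O(\log\ell)$ intervals produce the map $(x,p)\mapsto(\ell x,p/\ell)$ on all modes, or its inverse. Insert this map just before each pulse interval and its inverse just after, and give the pulse the scale $\ell$. Let $\varepsilon=2^{-n}$, and solve the Wigner equation with the initial datum
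\[
W_0=(1-\varepsilon)W_0^0+\varepsilon\Psi .
\]

The function $W_t\circ\Phi_t$ does not change on harmonic intervals. On a pulse interval, after the quarter rotations of Proposition~\ref{prop:reduction}, it solves Eq.~\eqref{eq:we} with $\eta=\ell^{-2}$ and with the pulse potential $V$ of scale $1$. In the same coordinates $W^0_t$ solves this equation with $\eta=0$. Hence the error
\[
\mathcal E_t=W_t\circ\Phi_t-(1-\varepsilon)W^0_t-\varepsilon\Psi,\qquad\mathcal E_0=0,
\]
satisfies, on pulse intervals,
\[
\partial_t\mathcal E+\ell^{-2}p\cdot\nabla_x\mathcal E=\Theta_V\mathcal E+\varepsilon\Theta_V\Psi-\ell^{-2}p\cdot\nabla_x\big((1-\varepsilon)W_t^0+\varepsilon\Psi\big).
\]
Assume $\ell^2\ge d$. By the third bound of Lemma~\ref{lem:weights}, the free transport on the left side has norm at most $e^{Ct}$ for $\|\cdot\|_*$. The Duhamel series therefore converges in this norm. It also converges in $L^2$, where the solution is unique, so it represents $\mathcal E$. Rotations preserve $\|\cdot\|_*$, and the total length of the pulse intervals is at most $J$. Lemma~\ref{lem:weights} and Gr\"onwall's inequality now give
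\[
\sup_t\|\mathcal E_t\|_*\le e^{CJ}\big(L^{-1}+\ell^{-2}(CL^2)^d\big).
\]
Choose $L=2^{O(J)}$ and then $\ell=2^{O(dJ)}$ so that the right side is at most $\varepsilon^2$. The total time is $O(J\log\ell)=O(dJ^2)$, which is polynomial.

Since $W^0_t\ge0$, we obtain $W_t\circ\Phi_t\ge(\varepsilon-\varepsilon^2)\Psi>0$. This is (i). The average in Eq.~\eqref{eq:output} changes by at most $3\varepsilon$, which gives (ii). Finally let $W_*=(1-\varepsilon)W_*^0+\varepsilon\Psi$. During the computing stage, Eq.~\eqref{eq:still} gives
\[
|W_t\circ\Phi_t-W_*|\le(1-\varepsilon)\varepsilon W^0_*+\varepsilon^2\Psi=\varepsilon W_* ,
\]
which is (iii).
\end{proof}

\subsection{Lower bounds for time, particles and evaluations}

We use the following theorem of Aaronson and Ambainis \cite{AA}. For $f:\{0,1\}^k\to\{\pm1\}$ put
\[
\mathrm{For}(f)=2^{-3(k-1)/2}\sum_{y,y'\in\{0,1\}^{k-1}}f(0,y)(-1)^{y\cdot y'}f(1,y').
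\]
Any randomized algorithm that distinguishes $|\mathrm{For}(f)|\le1/100$ from $\mathrm{For}(f)\ge3/5$ with probability $2/3$ needs $\Omega(2^{k/2}/k)$ values of $f$. On the other hand, $\mathrm{For}(f)$ is the output of a circuit with a single query. That circuit applies Hadamard gates to all qubits, then the diagonal unitary with entries $f$, then Hadamard gates on qubits $2,\dots,k$ controlled by the first qubit, and finally a Hadamard gate on the first qubit. A controlled Hadamard gate is an exact product of our gates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) By (ii), such an algorithm would distinguish $\out(\mathcal C)\ge2/3$ from $\out(\mathcal C)\le-2/3$ in polynomial time.

(b) Apply Theorem~\ref{thm:full}, with a common bound on the number of gates, to the identity circuit and to a NOT gate on the first qubit. Their outputs are $1$ and $-1$, so by (ii) the method must tell the two instances apart. We may equalize their times $T_2$ by inserting pulses of angle zero. Their potentials after $T_2$ then agree. By (iii), the total variation distance between the two densities $W_{T_2}$ is at most $2^{-cd}$. For $N$ independent samples it is at most $N2^{-cd}$. Success probability $2/3$ on both instances requires this to be at least $1/3$.

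(c) Run the construction of Theorem~\ref{thm:split} on the circuit for $\mathrm{For}(f)$. Only the query needs a new argument. Let $\mathcal Q$ be the set of the $k$ cooled qubits. Define $y_i$ by $s(x_i)=(-1)^{y_i}$ for $i\in\mathcal Q$, and put
\[
V_f(x)=\frac{\pi\hbar}2\big(1-f(y)\big)\prod_{i\in\mathcal Q}\zeta(x_i).
\]
This potential is smooth and periodic, and its partial derivatives of order $r$ are bounded in terms of $r$ alone. One value of $f$ determines $V_f$ and all its derivatives at a given point. As in Proposition~\ref{prop:reduction}, a pulse interval with this potential acts on $\mathcal A$ through unitaries that are diagonal on $\mathcal Q$, and ends at the query unitary.

Just before the query, the unencrypted state $\rho$ is a diagonal matrix conjugated by Hadamard gates on $\mathcal Q$. So its terms $Z^uX^v$ have $u=0$ on $\mathcal Q$ and $v=0$ off $\mathcal Q$. Hence $E\rho E^*=E'\rho E'^*$, where $E'$ is $E$ without its $X$ factors on $\mathcal Q$. The query unitary commutes with $E'$. Apply $V_f$, and then apply the missing $X$ factors one share at a time. The result is the state after the query, encrypted by $E$.

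Throughout these operations, the terms with $v=0$ act trivially on $\mathcal Q$ and do not change. The terms with $v\ne0$ stay masked by the phase key. So Eq.~\eqref{eq:still} continues to hold, and (i) and (ii) follow as before.

Everything except $V_f$ is independent of $f$. By (ii), an algorithm for the task distinguishes the two cases of the theorem of Aaronson and Ambainis. It therefore needs $\Omega(2^{k/2}/k)=2^{\Omega(d)}$ evaluations.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

We have shown that a nonnegative solution of the Wigner equation can carry an arbitrary quantum computation, with a linear overhead in dimension and a signal of constant size. The negativity of the exact solution therefore does not measure the difficulty of the sign problem. Unless $\mathrm{BQP}=\mathrm{BPP}$, no particle annihilation removes the curse of dimensionality for all solutions of small negativity, and perfect resampling fails unconditionally. In the simulation theorems of \cite{ME,VWFE}, nonnegativity of the gates cannot be replaced by nonnegativity of all the states that occur, under the same complexity assumption. A guarantee for PA that is polynomial in the dimension needs a further hypothesis. One candidate is a bound on the test function after it has been evolved backwards in time.

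These are worst-case results. The potentials are engineered and depend on time, and the constants $\lambda$ and $c$ are very small. They do not exclude good performance of SPADE on particular physical systems.

Three questions remain. The first is whether Theorem~\ref{thm:full} holds with polynomial energy, as Theorem~\ref{thm:split} does. The second is whether the initial state can be Gaussian if a small negative mass is allowed. The third concerns pure states. A pure state with a nonnegative Wigner function is Gaussian \cite{Hud,SC}, and our construction uses mixed states in an essential way. We do not know whether pure states in continuous phase space with uniformly bounded $\|W_t\|_{L^1}$ suffice for universal computation.

\end{document}
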